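# Sharp Ensemble-Size Rates for Causal Outcome Intervals from Smooth Predictors Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Caus-Modens (Marmarelis et al., 2023) bounds a causal outcome by adversarially reweighting $m$ predictors drawn from a posterior. Its coverage guarantee has slack of order $m^{-1/2}$. We determine how much a better choice of ensemble can gain, when the intervals must be neither too short nor too long over a range of coverage levels. For predictors with two bounded derivatives and $p$ bounded covariates, the optimal worst-case error of a weighted selection from the posterior has order
$$m^{-1/2-3/(2D)}.$$
Here $D=p+1$ for one sensitivity level $\Gamma>1$, and $D=p+2$ for a range of levels $[1,\Gamma_0]$. The upper bounds do not depend on the number of model parameters. The lower bounds already hold for Gaussian or Cauchy linear regression, and extend to any procedure that stores $m$ bits. Without hidden confounding, the same linear models allow errors that decay faster than every power of $m$.

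## 1. Introduction

A sensitivity analysis over predictive models has to be run on finitely many of them. Marmarelis et al. (2023) draw $m$ models independently, reweight them within the limits set by a sensitivity model, and report the extreme quantiles. Their coverage theorem pairs a slack $\varepsilon$ with a failure term $2\exp(-m\varepsilon^2/2)$, so it calls for about $\varepsilon^{-2}$ members.

We ask how many members are really needed to reproduce the intervals of the full posterior to within $\varepsilon$ in each tail probability. For smooth predictors of $p$ covariates, and members selected from the posterior with free base weights, the worst-case orders are as follows.

| One ensemble serves all individuals, all coverage levels, and | Members needed | One individual ($p=0$) |
|---|---|---|
| one given $\Gamma>1$ | $\varepsilon^{-(2p+2)/(p+4)}$ | $\varepsilon^{-1/2}$ |
| every $\Gamma\in[1,\Gamma_0]$ | $\varepsilon^{-(2p+4)/(p+5)}$ | $\varepsilon^{-4/5}$ |

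The bound $\varepsilon^{-2}$ can therefore be improved polynomially for every $p$, but no exponent below 2 works for all $p$.

### 1.1 Related Work

The marginal sensitivity model (MSM) is due to Tan (2006). Its extremes are expressed through conditional value at risk (Dorn et al., 2021), whose variational form we take from Rockafellar and Uryasev (2000). Conformal sensitivity analysis (Yin et al., 2022; Jin et al., 2023) concerns a random calibration sample, whereas we may choose our sample. Scenario reduction also chooses its sample, either in Wasserstein distance (Rujeerapaiboon et al., 2017) or with a tail risk in mind (Fairbrother et al., 2015).

The closest mathematics is the approximation of zonoids, where the exponent $1/2+3/(2D)$ originates. It is the optimal exponent for sparsifying an average of ridge functions $(v\cdot z+b)_+$ in $D$ variables. The lower bound is due to Bourgain et al. (1989), and the upper bound to Matoušek (1996) and Siegel (2023). Li et al. (2023) extend the lower bound to data structures, and Reis and Rothvoss (2026) study growing dimension.

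These results leave two obstacles in our setting. First, nonlinear predictors are not ridge functions, and their level sets need not have finite VC dimension. Second, the bound at a given $\Gamma$ is a *trimmed* average, whose threshold moves whenever the ensemble changes. Treating that threshold as another variable costs a dimension, even for linear predictors. Lemma 1 overcomes both obstacles.

We borrow repeated halving from Matoušek and Siegel, partial coloring from Lovett and Meka (2015), and a net for convex functions from Dudley (1974). Our lower bound uses nearly orthogonal ridge functions in the manner of Siegel and Xu (2024), and a packing argument like that of Li et al.

### 1.2 Motivation

An ensemble is built once and queried many times. The experiments of Marmarelis et al. reuse 16 networks across individuals, coverage targets, and a search over $\Gamma\in[1,50]$.

It is tempting to size such an ensemble by how well it predicts. That can be misleading. The average of smooth predictors is smooth, but the worst-case weights jump whenever a predictor crosses the trimming threshold. The resulting kinks determine the necessary size.

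## 2. Approach

We fix a treatment and omit it from the notation. Covariates lie in $[0,1]^p$ with $p\ge0$. A predictor $\theta$ has a continuous, strictly increasing distribution function $F_\theta(x,\cdot)$ and a tail $S_\theta=1-F_\theta$.

A *posterior* $\nu$ is any Borel probability measure on predictors, under the uniform norm. We write $\nu(h)$ for $\int h_\theta\,d\nu(\theta)$. An *$m$-member ensemble* $\hat\nu$ is such a measure with at most $m$ atoms, whose masses are its *base weights*.

**Assumption 1 (Smooth Predictors).** For every $\theta$, the function $(x,v)\mapsto S_\theta(x,\tan v)$ on $[0,1]^p\times[-\pi/2,\pi/2]$ has a gradient that is bounded by $L$ and $L$-Lipschitz.

The tangent only compactifies the outcome. The assumption covers Gaussian and Cauchy output layers whose locations and log-scales are uniformly bounded in $C^2$.

**Example 1 (Linear Predictors).** Let $G$ be the standard Gaussian or Cauchy distribution function, and $\bar G=1-G$. The class $\mathcal M_G$ consists of
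$$S_\theta(x,y)=\bar G\Big(\frac{y-\beta_0-\beta\cdot x}{\sigma}\Big),\qquad |\beta_0|+|\beta|\le1,\quad \tfrac12\le\sigma\le2 .$$

### 2.1 Outcome Intervals via Trimmed Averages

Given weight bounds $0<\underline\omega\le1\le\overline\omega<\infty$, define the envelope
$$\overline S_\nu(x,y)=\sup\big\{\nu(\omega S(x,y)):\ \underline\omega\le\omega\le\overline\omega,\ \nu(\omega)=1\big\},$$
and define $\overline F_\nu$ likewise. Both are continuous and strictly monotone in $y$. The Caus-Modens interval of $\nu$ runs from the root of $\overline F_\nu=\alpha/2$ to the root of $\overline S_\nu=\alpha/2$. With equal base weights, this is the program of Marmarelis et al.

**Definition 1 (Tail Error).** A *query* consists of $x$, $\alpha\in(0,1)$, and the weight bounds. The tail error of an interval $[q^-,q^+]$ against $\nu$ is
$$\mathrm{err}=\max\big\{|\overline F_\nu(x,q^-)-\alpha/2|,\ |\overline S_\nu(x,q^+)-\alpha/2|\big\}.$$
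The error of an ensemble is that of its Caus-Modens interval.

Suppose, as Marmarelis et al. do, that the causal outcome is generated by an admissible reweighting of $\nu$. Then $\mathrm{err}\le\varepsilon<\alpha/2$ gives coverage at least $1-\alpha-2\varepsilon$. It also places the interval inside the posterior's own interval at level $\alpha-2\varepsilon$. Some such second requirement is needed, since the whole line always covers.

For $\tau\in[0,1]$, define the trimmed average
$$\rho^\nu_\tau(h)=\max\{\nu(\xi h):0\le\xi\le1,\ \nu(\xi)=\tau\}=\min_s\{\tau s+\nu((h-s)_+)\}.\tag{1}$$
The minimum is attained at any upper $\tau$-quantile of $h$. Substituting $\omega=\underline\omega+(\overline\omega-\underline\omega)\xi$ gives
$$\overline S_\nu=\underline\omega\,\rho_1^\nu(S)+(\overline\omega-\underline\omega)\,\rho_\tau^\nu(S),\qquad \tau=\frac{1-\underline\omega}{\overline\omega-\underline\omega},\tag{2}$$
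where the second term is absent if $\underline\omega=\overline\omega$.

**Example 2 (MSM).** At propensity $e\in(0,1)$ and level $\Gamma\ge1$, the bounds are $\underline\omega=e+(1-e)/\Gamma$ and $\overline\omega=e+(1-e)\Gamma$. For $\Gamma>1$ this gives $\tau=1/(1+\Gamma)$, whatever the propensity.

## 3. Approximation Properties

Write $\kappa_D=\frac12+\frac3{2D}$. All proofs are in Appendix B. Our main tool removes a constant fraction of the members while nearly preserving trimmed averages.

**Lemma 1 (Trimmed Halving).** For $k,J\ge1$ there are $C,n_0$ with the following property. Let $w$ be a positive probability vector of length $n\ge n_0$, and let $d\in\mathbb R^n$. Take $J$ pairs $(h,\tau)$, where $\tau\in(0,1]$ and $h=(h_1,\dots,h_n)$ consists of convex 1-Lipschitz functions on $[0,1]^k$. Then there is $\chi\in[-1,1]^n$, orthogonal to $w$ and $d$, with $|\chi_i|=1$ for at least $n/4$ indices, such that both vectors $w_i^\pm=w_i(1\pm\chi_i)$ satisfy
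$$\sup_z\big|\rho_\tau^{w^\pm}(h(z))-\rho_\tau^w(h(z))\big|\le Cn^{-\kappa_k}$$
for every pair.

The exponent is $\kappa_k$ even though the objective in (1) has $k+1$ variables.

**Theorem 1 (Small Ensembles).** Under Assumption 1 there is $C=C(p,L)$ such that the following hold for every $\nu$ and $m$, with members taken from the support of $\nu$.

(a) For each MSM level $\Gamma>1$, some $m$-member ensemble has $\mathrm{err}\le C\,\Gamma\,m^{-\kappa_{p+1}}$ for all $x$, $\alpha$, and $e$.

(b) Some $m$-member ensemble has $\mathrm{err}\le C\,\overline\omega\,m^{-\kappa_{p+2}}$ for all $x$, all $\alpha$, and all weight bounds. If $p\ge2$, the base weights can all be $1/m$, with repeated members allowed.

Both rates are optimal, even with a constant propensity and an arbitrarily narrow range of coverage levels.

**Theorem 2 (Matching Lower Bounds).** Fix $p$, $G$, a propensity $e\in(0,1)$, a level $\Gamma_0>1$, and a nonempty open interval $\mathcal A\subset(0,1)$. Consider MSM queries with $x\in[0,1]^p$ and $\alpha\in\mathcal A$. There is $c>0$ such that, for every $m$, the worst-case error over queries and over finitely supported posteriors on $\mathcal M_G$ obeys these bounds.

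(a) At $\Gamma=\Gamma_0$, every rule that selects an $m$-member ensemble from the support of $\nu$ has error at least $c\,m^{-\kappa_{p+1}}$. If members may lie anywhere in $\mathcal M_G$, the error is at least $c\,(m\log 2m)^{-\kappa_{p+1}}$.

(b) Over $\Gamma\in[1,\Gamma_0]$, every rule that selects an $m$-member ensemble anywhere in $\mathcal M_G$ has error at least $c\,m^{-\kappa_{p+2}}$.

(c) Every procedure that encodes $\nu$ in $m$ bits, and returns an interval determined by the code and the query, has error at least $c\,m^{-\kappa_{p+1}}$ in the setting of (a) and $c\,m^{-\kappa_{p+2}}$ in the setting of (b).

Densities in $\mathcal M_G$ are bounded, so these are also lower bounds on the displacement of the endpoints in outcome units.

The original guarantee concerns a random ensemble and one query at a time. The limit can be stated in that form too.

**Corollary 1 (Best Concentration Exponent).** In the setting of Theorem 2(b), let a random $m$-member ensemble in $\mathcal M_G$ depend on $\nu$ but not on the query. A guarantee
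$$\mathbb P[\mathrm{err}>\varepsilon]\le2\exp(-c\,m^{b}\varepsilon^2)\quad\text{for all }\nu,\ m,\ \varepsilon>0\text{ and all queries}$$
is achievable with some $c>0$ if and only if $b\le1+3/(p+2)$.

This barrier disappears when there is no hidden confounding.

**Proposition 1 (No Hidden Confounding).** At $\Gamma=1$, for every $b>0$, every posterior on $\mathcal M_G$ has an $m$-member ensemble in its support with $\mathrm{err}\le C_{p,b}\,m^{-b}$ for all $x$ and $\alpha$.

## 4. Worst-Case Posteriors

We now describe the examples behind Theorem 2. Choose $y^0$ with $2\bar G(y^0)\in\mathcal A$, and consider the box
$$(x,y)=(\tfrac12,\dots,\tfrac12,y^0)+\ell u,\qquad u\in[-1,1]^{p+1}.$$
For an affine function $\mu(u)$, let $\theta[\mu]$ be the predictor with tail $\bar G(y-\ell^2\mu(u))$.

Fix $\ell\le1/2$ so small that whenever the coefficients of $\mu$ are bounded by 2, the predictor $\theta[\mu]$ lies in $\mathcal M_G$ and $2S_{\theta[\mu]}$ stays in a fixed compact subinterval of $\mathcal A$ on the box. Conversely, every member of $\mathcal M_G$ is some $\theta[\mu]$ with coefficients bounded by a constant.

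For $\zeta=(\zeta',\zeta_D)\in Q=[-1,1]^D$, list the functions
$$\lambda_j(\zeta)=\zeta_D-v_j\cdot\zeta'-b_j,\qquad v_j\in K\delta\,\mathbb Z^{D-1},\quad b_j\in\delta\mathbb Z,\quad \|v_j\|_1,|b_j|\le\tfrac14 .\tag{3}$$
Here $K\ge1$ is a constant chosen in Lemma 2, and $\delta$ is small. There are $N\asymp\delta^{-D}$ of them. Each construction below gives a posterior $\nu_\gamma$ for every $\gamma\in\{0,1\}^N$.

### 4.1 One Sensitivity Level

Take $D=p+1$ and $\zeta=u$. For a small constant $\eta$, put mass $\eta\gamma_j/N$ on $\theta[\lambda_j]$ and the rest on $\theta[0]$. The heavy member pins the trimming threshold, and each light member creates a kink where it crosses that threshold.

### 4.2 A Range of Sensitivity Levels

Take $D=p+2$ and $\zeta'=u$. Let $\tau_1=1/(1+\Gamma_0)$, fix $\tau_2\in(\tau_1,1/2)$, and set $\eta=(\tau_2-\tau_1)/3$. Put mass $\tau_1+\eta$ on $\theta[2]$, mass $\eta\gamma_j/N$ on $\theta[-v_j\cdot u-b_j]$, and the rest on $\theta[-2]$. Varying $\Gamma$ sweeps the threshold through the light members, which supplies the extra coordinate $\zeta_D$.

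## 5. Discussion

For linear predictors, a number of members smaller than any power of $1/\varepsilon$ reproduces all ordinary prediction intervals. Any fixed amount of hidden confounding makes the worst-case requirement polynomial, and searching over $\Gamma$ costs as much as one more covariate.

**Limitations.** Our constants depend on $p$, and we make no numerical claim about 16 members. The construction starts from the posterior or a large pool of predictors, so it reduces storage and evaluation rather than training. We take the weight bounds as given and do not test the sensitivity model itself. The lower bounds require both validity and tightness, and they do not address an ensemble tailored to a single $\alpha$. Two gaps remain: the logarithm in Theorem 2(a) for members outside the support, and equal base weights outside the case covered by Theorem 1(b).

**Conclusion.** For smooth predictors, selecting the ensemble improves the $m^{-1/2}$ slack of Caus-Modens by a factor of order $m^{3/(2D)}$. In the worst case, no selection that keeps the intervals tight improves it further.

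## Appendix A. Algorithm

The ensembles of Theorem 1 are obtained as follows. We do not analyze running time.

1. Replace $\nu$ by a fine finite approximation with weights $w$.
2. Obtain $\chi$ from Lemma 1, using the pairs $(h,\tau)$ specified in the proof of Theorem 1.
3. Replace $w$ by whichever of $w^\pm$ has more zeros, and delete those members.
4. Repeat steps 2 and 3 until at most $m$ members remain.

## Appendix B. Proofs

We use the following result of Lovett and Meka (Theorem 4 of the arXiv version).

> Let $V_j\in\mathbb R^n$ and $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le n/16$. Then some $\chi\in[-1,1]^n$ has $|\langle\chi,V_j\rangle|\le c_j\|V_j\|_2$ for all $j$, and $|\chi_i|=1$ for at least $n/2$ indices.

They state it for finitely many vectors and with $|\chi_i|$ arbitrarily close to 1. Compactness gives the form above for countably many vectors.

### Proof of Lemma 1

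Fix one pair $(h,\tau)$, and write
$$f_i(z,s)=\tau s+(h_i(z)-s)_+,\qquad \Lambda=\sum_iw_if_i,\qquad \rho(z)=\min_s\Lambda(z,s).$$
The quantile $s(z)=\max\{s:\sum_{h_i(z)\ge s}w_i\ge\tau\}$ attains the minimum and is 1-Lipschitz in $z$.

Choose $\xi_i(z)\in[0,1]$ with $\sum_iw_i\xi_i(z)=\tau$, equal to 1 when $h_i(z)>s(z)$ and to 0 when $h_i(z)<s(z)$. Choose subgradients $g_i(z)$ of $h_i$ of norm at most 1. By the maximum in (1), $\rho$ is convex and $g(z)=\sum_iw_i\xi_i(z)g_i(z)$ is a subgradient of it.

*Step 1: cells.* Let $r\le1$. Partition $[-1,2]^k$ into at most $Cr^{-k}$ sets of diameter at most $r$. Their nonempty preimages under $z\mapsto z+g(z)$ are the cells. Pick a point $z_B$ in each cell $B$.

For $z\in B$ we have $|(z-z_B)+(g(z)-g(z_B))|^2\le r^2$, and the cross term is nonnegative by convexity. Hence $|z-z_B|\le r$, and
$$\rho(z)-\rho(z_B)-g(z_B)\cdot(z-z_B)\le(g(z)-g(z_B))\cdot(z-z_B)\le r^2.\tag{4}$$

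*Step 2: remainders.* Fix $B$, and abbreviate $s_B=s(z_B)$ and $\xi_i=\xi_i(z_B)$. Define
$$T_i(z,s)=\tau s+\xi_i\big[h_i(z_B)+g_i(z_B)\cdot(z-z_B)-s\big],\qquad R_i=f_i-T_i .$$
Each $R_i$ is nonnegative, 3-Lipschitz, and zero at $(z_B,s_B)$. Also,
$$\sum_iw_iT_i=\rho(z_B)+g(z_B)\cdot(z-z_B),$$
which does not depend on $s$. Let
$$Z_B=\{(z,s):z\in B,\ |s-s_B|\le r,\ \Lambda(z,s)\le\rho(z)+r^2\}.$$
This set contains $(z,s(z))$ for every $z\in B$. By (4), $\sum_iw_iR_i\le2r^2$ on $Z_B$. Since the $R_i$ are nonnegative, all $\zeta,\tilde\zeta\in Z_B$ satisfy
$$\sum_iw_i\big(R_i(\zeta)-R_i(\tilde\zeta)\big)^2\le3|\zeta-\tilde\zeta|\sum_iw_i\big(R_i(\zeta)+R_i(\tilde\zeta)\big)\le12r^2|\zeta-\tilde\zeta|.\tag{5}$$

*Step 3: coloring.* We color only $I=\{i:w_i\le2/n\}$, which has at least $n/2$ elements, and set $\chi_i=0$ elsewhere.

In each cell let $\mathcal N_0=\{(z_B,s_B)\}$. For $j\ge1$, let $\mathcal N_j\subset Z_B$ be a $2^{1-j}r$-net with at most $C2^{(k+1)j}$ points. Link each $\zeta\in\mathcal N_j$ to a nearest $\tilde\zeta\in\mathcal N_{j-1}$. By (5), the vector
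$$\big(w_i[R_i(\zeta)-R_i(\tilde\zeta)]\big)_{i\in I}$$
has squared norm at most $96\cdot2^{-j}r^3/n$. Give it the threshold $4\sqrt{(k+2)j}$.

Give threshold zero to $w$, to $d$, and in each cell to the $k+2$ coefficient vectors of the affine functions $(w_iT_i)_i$, all restricted to $I$.

Over all cells and all $J$ pairs, the sum in the Lovett–Meka condition is at most $2+CJr^{-k}$. Set $r=K_0n^{-1/k}$. For $K_0$ large and then $n_0$ large, this sum is at most $n/32\le|I|/16$, and $r\le1$. We obtain $\chi$ with the required orthogonality and at least $n/4$ entries equal to $\pm1$.

In every cell, $\sum_iw_i\chi_iT_i$ vanishes identically. Summing along links and using continuity gives
$$\Big|\sum_iw_i\chi_if_i\Big|=\Big|\sum_iw_i\chi_iR_i\Big|\le\epsilon:=C_1r^{3/2}n^{-1/2}\quad\text{on }Z_B,\tag{6}$$
where $C_1$ depends only on $k$. We also take $K_0\ge4C_1^2$. Since $nr\ge K_0$, this ensures $2\epsilon\le r^2$.

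*Step 4: the new threshold.* Fix a sign, and let $\Lambda'=\sum_iw_i^\pm f_i$ and $z\in B$. By (6), $\Lambda'(z,s(z))\le\rho(z)+\epsilon$. It remains to show that $\Lambda'(z,s)\ge\rho(z)-\epsilon$ for all $s$.

The coefficient of $s$ in $T_i$ is $\tau-\xi_i$, so our constraints give $\sum_iw_i^\pm\xi_i=\tau$.

- If $s>s_B+r$, every $i$ with $h_i(z)>s$ has $\xi_i=1$. Hence $\Lambda'(z,\cdot)$ is nondecreasing there.
- If $s<s_B-r$, every $i$ with $\xi_i>0$ has $h_i(z)>s$. Hence $\Lambda'(z,\cdot)$ is nonincreasing there.

We may therefore assume $|s-s_B|\le r$. If $(z,s)\in Z_B$, then (6) gives the claim. Otherwise some $s'$ between $s(z)$ and $s$ has $\Lambda(z,s')=\rho(z)+r^2$. Then $(z,s')\in Z_B$, and
$$\Lambda'(z,s')\ge\rho(z)+r^2-\epsilon\ge\rho(z)+\epsilon\ge\Lambda'(z,s(z)).$$
Convexity in $s$ gives $\Lambda'(z,s)\ge\Lambda'(z,s')\ge\rho(z)$. Finally, $\epsilon=C_1K_0^{3/2}n^{-\kappa_k}$. ∎

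### Proof of Theorem 1

The error of $\hat\nu$ is at most the uniform distance between its envelopes and those of $\nu$. By (2), it suffices to control trimmed averages. Since $\mathrm{err}\le1$, we may assume $m\ge n_0$.

The predictors are uniformly bounded and equicontinuous. Moving each to a nearest point of a fine finite net of the support changes (1) arbitrarily little. So we may assume that $\nu$ is finitely supported.

Let $k=p+1$, and rescale $(x,\arctan y)$ to $z\in[0,1]^k$. For suitable constants depending on $p$ and $L$, the functions
$$h_\theta=(S_\theta+C_2|z|^2)/C_3$$
are convex and 1-Lipschitz, with values in $[0,1]$. The same holds with $F_\theta$ in place of $S_\theta$, and we treat the two families together. The quadratic term shifts $\rho_\tau$ by the same amount for every measure, so it cancels in all comparisons.

(a) Apply Lemma 1 to both families with $\tau\in\{1/(1+\Gamma),1\}$ and $d=0$. One of $w^\pm$ has at least $n/8$ zeros. Repeat while $n>m$. The sizes decrease geometrically, so the errors sum to at most $Cm^{-\kappa_k}$.

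(b) Run the same iteration with $\tau=1$ in dimension $D=k+1$, on the convex functions
$$\tilde h_\theta(z,s)=\tfrac12(h_\theta(z)-s)_+,\qquad s\in[0,1].$$
Their averages are preserved to within $Cm^{-\kappa_D}$. By the minimum in (1), so is every $\rho_\tau$.

To equalize the base weights of this ensemble, put $m_i=mw_i$. Suppose $n\ge n_0$ of these numbers are not integers, and let $d_i$ be their distances to $\mathbb Z$. Apply Lemma 1 on those indices with uniform weights, $\tau=1$, the functions $d_i\tilde h_i$, and the vector $d$.

Replace $m_i$ by $m_i\pm d_i\chi_i$. This preserves nonnegativity and the total. For one choice of sign it creates at least $n/8$ new integers. The averages of $\tilde h$ change by at most $Cn^{1-\kappa_D}/m$.

If $p\ge2$, then $\kappa_D<1$. As $n\le m$ decreases geometrically, these changes sum to at most $Cm^{-\kappa_D}$. Rounding the remaining fewer than $n_0$ numbers while preserving their sum costs at most $n_0/m$. Finally, repeat member $i$ exactly $m_i$ times. ∎

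### A lower bound for sums of kinks

Let $M=2D+2$ and $A\ge1$. A *kink* on $Q$ is a function
$$\phi(\zeta)=a(\zeta)\,(\zeta_D-v\cdot\zeta'-b)_+,\qquad |v|,\ |b|,\ \|a\|_{C^{M+2}}\le A .$$

**Lemma 2 (Kinks Do Not Cancel).** Given $D$, $A$, and $\eta\in(0,1]$, there are $K\ge1$ and $c_0>0$ such that the following holds for all small $\delta$. Let $\phi_j=a_j(\lambda_j)_+$ be kinks on the grid (3) with $a_j\ge1/A$. Let $\gamma\in\{0,\pm1\}^N$ have at least $N/8$ nonzero entries. Suppose
$$f=f_0+\frac\eta N\sum_{j=1}^N\gamma_j\phi_j-\sum_{i=1}^m\hat w_i\hat\phi_i,$$
where $\|f_0\|_{C^{M+2}}\le A$, the $\hat\phi_i$ are arbitrary kinks, $\sum_i|\hat w_i|\le1$, and $0\le m\le c_0N$. Then $\sup_Q|f|\ge c_0N^{-\kappa_D}$.

*Proof.* Choose $\varphi\in C_c^\infty(-\frac12,\frac12)$ with $\varphi^{(M)}(0)=1$. Choose $\psi\ge0$ in $C_c^\infty((-1,1)^{D-1})$ with integral 1. If $D=1$, omit $\psi$ and all integrals over $\zeta'$. We test $f$ in $L^2(Q)$ against
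$$\Psi_j=\psi(\zeta')\,\varphi^{(M+2)}(\lambda_j/\delta)=\delta^{M+2}\,\partial_D^{M+2}\big[\psi\,\varphi(\lambda_j/\delta)\big].$$
Constants $C$ below do not depend on $K$ or $\delta$.

*Step 1: decay.* For any $(v,b)$, put $\Delta_j=|v-v_j|/\delta$ and
$$t_j(\zeta')=\frac{(v-v_j)\cdot\zeta'+b-b_j}{\delta},\qquad E_j(v,b)=\frac{\mathbf 1\{|b-b_j|\le\sqrt D\,\delta(1+\Delta_j)\}}{(1+\Delta_j)^{M}} .$$
Let $H$ be a fixed smooth function supported in $[-1,1]$, let $U$ be compactly supported in $(-1,1)^{D-1}$, and let $n\le M$. Then
$$\Big|\int U\,H^{(n)}(t_j)\,d\zeta'\Big|\le C\|U\|_{C^n}(1+\Delta_j)^{M-n}E_j(v,b).\tag{7}$$
Indeed, the integrand vanishes when the indicator does. Otherwise the bound is immediate for $\Delta_j\le1$, and follows from $n$ integrations by parts along $v-v_j$ for $\Delta_j>1$.

For each slope $v_j$, at most $C(1+\Delta_j)$ offsets have $E_j\ne0$. Summing over the $(D-1)$-dimensional lattice of slopes gives
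$$\sum_jE_j(v,b)^{1/2}\le C,\qquad\sum_{i:\,v_i\ne v_j}E_j(v_i,b_i)\le C/K.\tag{8}$$

*Step 2: one kink.* Multiply $a$ by a smooth cutoff in $\zeta_D$ that equals 1 on $[-\frac34,\frac34]$ and vanishes near $\pm1$. This changes no pairing with $\Psi_j$, and lets us extend $a$ by zero in $\zeta_D$. Integrating by parts $M+2$ times in $\zeta_D$ gives
$$\langle\phi,\Psi_j\rangle=\sum_{n=0}^M(-1)^n(n+1)\,\delta^{n+2}\int\psi\;\partial_D^na(\zeta',v\cdot\zeta'+b)\,\varphi^{(M-n)}(t_j)\,d\zeta'+O(\delta^{M+2}).\tag{9}$$
Since $\delta(1+\Delta_j)\le C$, inequality (7) yields
$$|\langle\phi,\Psi_j\rangle|\le C\delta^2\big(E_j(v,b)+\delta^M\big).\tag{10}$$

*Step 3: many large pairings.* By (9), $\langle\phi_j,\Psi_j\rangle\ge\delta^2/A-C\delta^3$. For $\phi=\phi_i$ with $v_i=v_j$ and $i\ne j$, the argument $t_j$ is a nonzero integer, so only the remainder in (9) survives. The other grid kinks are controlled by (8) and (10). For $K$ large and $\delta$ small, it follows that
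$$\Big|\sum_i\gamma_i\langle\phi_i,\Psi_j\rangle\Big|\ge\delta^2\big(1/A-C\delta-C/K-CN\delta^M\big)\ge\frac{\delta^2}{2A}$$
whenever $\gamma_j\ne0$.

The smooth part satisfies $|\langle f_0,\Psi_j\rangle|\le C\delta^{M+2}=o(\delta^2/N)$.

For the last part of $f$, let $P_j=\sum_i\hat w_i\langle\hat\phi_i,\Psi_j\rangle$. By (8), (10), and $N\delta^{M/2}\le C$,
$$\sum_j|P_j|^{1/2}\le C\delta\sum_i|\hat w_i|^{1/2}\le C\delta\sqrt m .$$
Thus $|P_j|>\eta\delta^2/(4AN)$ for at most $C\sqrt{mN/\eta}$ indices. This is at most $N/16$ if $c_0$ is small. At least $N/16$ indices therefore satisfy
$$|\langle f,\Psi_j\rangle|\ge\frac{\eta\delta^2}{8AN}.$$

*Step 4: near orthogonality.* Let $H(t)=\int\varphi^{(M+2)}(s)\varphi''(s+t)\,ds$. With $(v,b)=(v_i,b_i)$,
$$\langle\Psi_i,\Psi_j\rangle=\delta\int\psi^2H^{(M)}(t_j)\,d\zeta'.$$
By (7) and (8), the absolute row sums of this Gram matrix are at most $C\delta$, and hence so is its operator norm. Therefore
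$$\frac N{16}\Big(\frac{\eta\delta^2}{8AN}\Big)^2\le\sum_j\langle f,\Psi_j\rangle^2\le C\delta\,\|f\|_{L^2(Q)}^2 .$$
This gives $\sup_Q|f|\ge c\,\delta^{3/2}N^{-1/2}$, and $\delta\asymp N^{-1/D}$. ∎

### Proof of Theorem 2

We use the posteriors of Section 4. We may assume that the error $\varepsilon$ is below a small constant.

*From intervals to envelopes.* Suppose one family of intervals has error at most $\varepsilon$ against both $\nu_\gamma$ and another measure $\nu'$ on $\mathcal M_G$. We claim that
$$|\overline S_{\nu_\gamma}-\overline S_{\nu'}|\le2\varepsilon\tag{11}$$
on the box, at every queried $\Gamma$.

Fix $(x,y)$ in the box, and query $\alpha/2=\overline S_{\nu_\gamma}(x,y)+\varepsilon$. This $\alpha$ lies in $\mathcal A$ by the choice of $\ell$. Strict monotonicity gives $q^+\le y$, so
$$\overline S_{\nu'}(x,y)\le\overline S_{\nu'}(x,q^+)\le\overline S_{\nu_\gamma}(x,y)+2\varepsilon.$$
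Querying with $-\varepsilon$ gives the other direction.

We apply (11) in two situations.

- *Ensembles.* Here $\gamma=(1,\dots,1)$ and $\nu'=\hat\nu$, whose intervals have zero error against itself.
- *Codes.* By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), for $N\ge8$ there are at least $2^{N/8}$ binary vectors at pairwise Hamming distance at least $N/8$. If $N>8m$, two of the corresponding posteriors, $\nu_\gamma$ and $\nu'=\nu_{\gamma'}$, share a code.

In each situation we exhibit a function $f$ as in Lemma 2, with coefficients $\gamma$ or $\gamma-\gamma'$, such that $|f|\le C\varepsilon$. Choosing $\delta$ so that $N\asymp m$, with $N/m$ sufficiently large, then gives $\varepsilon\ge cm^{-\kappa_D}$.

The kinks come from the identity
$$\big(\bar G(y-\ell^2\mu)-\bar G(y-\ell^2\mu')\big)_+=a\,(\mu-\mu')_+,\qquad a=\ell^2\int_0^1G'\big(y-\ell^2\mu'-t\ell^2(\mu-\mu')\big)\,dt.\tag{12}$$
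In our uses, $a$ is bounded away from zero and has bounded derivatives, uniformly in $K$ and $\delta$.

*One level.* Let $\tau=1/(1+\Gamma_0)<1/2$. Write $S_0$ and $S_j$ for the tails of $\theta[0]$ and $\theta[\lambda_j]$. Let $\nu'$ be supported on these predictors, with mass $w_j'$ on $\theta[\lambda_j]$.

At $\zeta=(0,1)$ we have $c_1\le S_j-S_0\le1$ for a constant $c_1>0$. Set $\eta=c_1\tau/(2\overline\omega)$, so that $\overline S_{\nu_\gamma}\le S_0+c_1\tau/2$ at this point. If $\sum_jw_j'>\tau$, then $\overline S_{\nu'}\ge S_0+c_1\tau$ there, contradicting (11).

So $\sum_jw_j'\le\tau$, and $S_0$ is an upper $\tau$-quantile under $\nu'$ everywhere. By (1) and (2),
$$\overline S_{\nu'}=\underline\omega\,\nu'(S)+(\overline\omega-\underline\omega)\Big[\tau S_0+\sum_jw'_j(S_j-S_0)_+\Big].$$
The same formula holds for $\nu_\gamma$. By (12), the function $f=(\overline S_{\nu_\gamma}-\overline S_{\nu'})/(\overline\omega-\underline\omega)$ has the required form. This proves the first claims of (a) and (c).

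*Members outside the support.* The last argument shows that the envelopes of the Varshamov–Gilbert posteriors are pairwise $cN^{-\kappa_{p+1}}$ apart on the box. Rounding parameters and base weights shows that the envelopes of all $m$-member ensembles in $\mathcal M_G$ have an $m^{-3}$-net with at most $2^{Cm\log2m}$ elements.

Take $N\asymp m\log2m$ so large that two of the posteriors receive ensembles near the same net element. By (11),
$$cN^{-\kappa_{p+1}}\le4\varepsilon+2m^{-3}.$$
Since $\kappa_{p+1}\le2$, the second claim of (a) follows for large $m$. Monotonicity of the optimal error in $m$ covers the remaining values.

*A range of levels.* At $\Gamma=1$, inequality (11) controls $\rho_1$. Equation (2) then gives, on the box,
$$|\rho_\tau^{\nu_\gamma}(S)-\rho_\tau^{\nu'}(S)|\le C\varepsilon\qquad\text{for }\tau\in[\tau_1,\tau_2].\tag{13}$$
Put $s(\zeta)=\bar G(y+\ell^2\zeta_D)$. For every probability measure $\nu$,
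$$\nu((S-s)_+)=\max_{0\le\tau\le1}\{\rho^\nu_\tau(S)-\tau s\},$$
and the maximand is concave in $\tau$.

For $\nu_\gamma$, the members $\theta[2]$ and $\theta[-2]$ make its slope at least a constant $c_2>0$ on $[0,\tau_1+\eta]$ and at most $-c_2$ on $[\tau_2-\eta,1]$. Its maximum is thus attained in $[\tau_1,\tau_2]$, and exceeds the values at both ends by at least $c_2\eta$. For small $\varepsilon$, inequality (13) and concavity place the maximum for $\nu'$ in $[\tau_1,\tau_2]$ as well. Hence
$$f(\zeta)=(\nu_\gamma-\nu')\big((S-s(\zeta))_+\big)$$
satisfies $|f|\le C\varepsilon$ on $Q$.

By (12), every member of $\mathcal M_G$ contributes a kink to $f$. The light members of $\nu_\gamma$ contribute the grid kinks, and its two heavy members contribute smooth terms. So $f$ has the required form, which proves (b) and the rest of (c). ∎

### Proof of Corollary 1

Theorem 1(b) gives a deterministic error bound $\varepsilon_0=Cm^{-\kappa_{p+2}}$. This implies the tail bound $2\exp(-\varepsilon^2\log2/\varepsilon_0^2)$, and $2\kappa_{p+2}=1+3/(p+2)$.

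For the converse, shrink $\mathcal A$ so that its closure lies in $(0,1)$. Every endpoint lies between quantiles of members of $\mathcal M_G$. It therefore lies in a compact range on which all their densities are bounded above and below. The envelopes are uniformly Lipschitz in $(x,\Gamma)$, so the error is Lipschitz in the query, uniformly over ensembles and posteriors.

A union bound over a grid of mesh $m^{-2}$ now gives, for each $\nu$, an ensemble whose error at all queries is at most
$$Cm^{-b/2}\sqrt{\log2m}+Cm^{-2}.$$
Since $\kappa_{p+2}<2$, Theorem 2(b) forces $b\le2\kappa_{p+2}$. ∎

### Proof of Proposition 1

On $\mathcal M_G$, each derivative of $(x,v)\mapsto S_\theta(x,\tan v)$ is uniformly bounded. Cut the domain into $O(r^{-(p+1)})$ boxes of diameter at most $r$, and fix an integer $n\ge b(p+1)$.

By Carathéodory's theorem, an ensemble with at most $C_{p,n}\,r^{-(p+1)}$ members from the support of $\nu$ matches all derivatives of $\nu(S)$ of order below $n$ at the centers of the boxes. Taylor's theorem bounds the uniform difference by $C_{p,n}\,r^n$. At $\Gamma=1$ the envelopes are these plain averages, so taking $r\asymp m^{-1/(p+1)}$ completes the proof. ∎
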